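\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ess}{\mathsf{ess}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\Gau}{\mathcal{N}}

\title{Importance Sampling with Gaussian Proposals: The Effective Sample Size Certifies the Error for Every Log-Concave Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of importance sampling judge a run by its effective sample size $\ess$. In general this can mislead, because the sample may have missed most of the target. We prove that it is a valid certificate for every log-concave target and every Gaussian proposal, in every dimension and without assumptions on the variance of the weights. For $N$ independent draws, with probability $1-\delta$, the error for a given test function with values in $[0,1]$ and the relative error of the normalizing constant are both at most $C\log N\sqrt{\log(10/\delta)/\ess}$ whenever this quantity is small. Here $C$ is an absolute constant. The same holds when the proposal and the weight are both log-concave. For a Gaussian prior used as proposal with a log-concave likelihood, $\log N$ improves to $\sqrt{\log N}$. Both powers of the logarithm are optimal, and the factor can be dropped when $\ess$ is at least a fixed power of $N$ and $N$ is large. The proof rests on a dimension-free isoperimetric inequality for the level sets of the weight. We apply the results to stopping rules, to inverse problems in Hilbert space and to one step of filtering.
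\end{abstract}

\section{Introduction}

\subsection{Our Purpose}

The purpose of this paper is to decide when the output of an importance sampler proves its own accuracy. Let $\pi$ be a proposal and $\mu$ a target, related by
\[
\frac{d\mu}{d\pi}=r:=\frac{g}{Z},\qquad Z=\pi(g)\in(0,\infty),
\]
where $g$ can be evaluated and $Z$ is unknown. From independent draws $u^1,\dots,u^N$ of $\pi$ one forms
\[
w^n=\frac{g(u^n)}{\sum_m g(u^m)},\qquad
\mu^N=\sum_n w^n\delta_{u^n},\qquad
Z^N=\frac1N\sum_n g(u^n),\qquad
\ess=\frac{1}{\sum_n (w^n)^2}.
\]

Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart \cite{APSS} bound the mean square error of $\mu^N(\phi)$, for $|\phi|\le1$, by $4\rho/N$, where $\rho=\pi(r^2)$. They ask for descriptions of the cost in terms that a practitioner can use, and they note that $4\rho/N\approx4/\ess$ for large $N$. However, $\rho$ is unknown and may be infinite, and the meaning of ``large $N$'' depends on the unknown tail of the weights. A user who sees a large $\ess$ therefore cannot invoke this bound. The obstruction is real: a region that no particle has visited may carry almost all of the target.

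We show that convexity removes the obstruction. If a log-concave target has substantial mass where the weight is too large to have been observed, then it also has substantial mass where the weight is slightly smaller. For a Gaussian proposal this second region is large enough to be sampled, and the particles that land in it pull $\ess$ down. The loss in this argument is logarithmic in $N$ and does not involve the dimension.

\subsection{Organization of the Paper and Main Contributions}

Section \ref{sec:IS} contains the general theory. Sections \ref{sec:IP} and \ref{sec:F} treat inverse problems and filtering. The proofs are in the Supplementary Material, Section \ref{sec:proofs}.

The setting is Assumption \ref{ass}. It covers any log-concave target with any Gaussian proposal, and any log-concave weight with any log-concave proposal. The draws are independent, and test functions are bounded and fixed in advance. The main results are these.

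\begin{itemize}
\item Theorem \ref{thm:tail} bounds the target mass above a level of the weight in terms of the mass just below that level, with constants free of the dimension.
\item Theorem \ref{thm:cert} gives finite-sample confidence bounds for $\mu(\phi)$ and $Z$ that are computed from the sample alone. For $\mu(\phi)$ the leading term is the customary standard error, and the remainder depends on the few largest weights. Corollary \ref{cor:ess} expresses the result through $\ess$. An effective sample size well above $(\log N)^2$ certifies accuracy. For a Gaussian proposal and a log-concave weight, well above $\log N$ suffices.
\item Theorem \ref{thm:opt} shows that these two thresholds cannot be lowered, and that no other confidence interval based on the same sample is uniformly shorter in order.
\item Corollary \ref{cor:stop} shows that sampling until $\ess$ crosses an explicit threshold is valid and terminates, even if $\rho=\infty$. Corollary \ref{cor:kl} shows that a sample size exponential in the Kullback--Leibler divergence is necessary, with no concentration hypothesis.
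\end{itemize}

\subsection{Literature Review}

The effective sample size goes back to Kong, Liu and Wong \cite{KLW}, and the approximations behind it are examined critically in \cite{EMR}. Error bounds and necessary sample sizes in terms of population quantities are given in \cite{APSS,CD,GEM,SA}. The collapse of the weights in high dimension is analysed in \cite{BBL}.

The closest earlier work is that of Chatterjee and Diaconis \cite{CD}. They show that the empirical variance can signal convergence far too early, and propose to monitor the largest normalized weight. They prove that smallness of its expectation is necessary for accuracy, and establish sufficiency asymptotically for a class of Gibbs measures. General conditions for sufficiency are left open. Theorem \ref{thm:cert} gives such conditions, for the observed weights and for finite $N$.

Other diagnostics fit an extreme value model to the largest weights \cite{KSC,PSIS}, and so presuppose that the fitted tail continues beyond the sample. Existing rigorous bounds use additional information: the normalized density ratio in \cite{KVGS}, and an exact draw from the target for the upper bounds on $Z$ in \cite{GGA}. Recent impossibility results for certificates without shape constraints appear in \cite{FSL,Xu}. We know of no earlier finite-sample, dimension-free guarantee that uses only the observed unnormalized weights and holds for all log-concave targets.

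\subsection{Notation}

We write $\nu(\phi)$ for $\int\phi\,d\nu$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The Gaussian isoperimetric profile is $\mathcal I=\Phi'\circ\Phi^{-1}$. Following \cite{APSS}, we put
\[
d_N^2=\sup_{|\phi|\le1}\E\bigl[(\mu^N(\phi)-\mu(\phi))^2\bigr].
\]
If all $g(u^n)$ vanish we set $w^1=1$ and the other weights to zero. Expressions of the form $0\cdot(\log\infty)^a$ are zero.

\section{Importance Sampling}\label{sec:IS}

\subsection{General Setting}

\begin{assumption}\label{ass}
There is an open convex set $\Omega\subset\R^d$ with $\mu(\Omega)=1$ on which $\pi$ and $\mu$ have positive densities $e^{-U}$ and $e^{-V}$. There are a positive semidefinite quadratic form $q$ and a number $\kappa\ge0$ such that
\[
V,\qquad U-q,\qquad \kappa q+V-U
\]
are convex on $\Omega$.
\end{assumption}

The proposal may have mass outside $\Omega$, where $g=0$. The assumption holds in the following cases.

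\begin{itemize}
\item \emph{Gaussian proposal, log-concave target.} Take for $q$ the quadratic part of $U$, and $\kappa=1$. The mean and covariance of the proposal need not be related to those of the target.
\item \emph{Log-concave proposal, log-concave weight.} Take $q=0$ and $\kappa=0$.
\item \emph{Well-conditioned proposal, log-concave target.} If $B\preceq\nabla^2U\preceq\kappa B$ for a positive semidefinite matrix $B$, take $q(u)=\frac12\langle u,Bu\rangle$.
\end{itemize}

In the first case the weight need not be bounded or square integrable, and its level sets need not be convex or connected.

\subsection{The Mass Beyond the Observed Weights}

The following property compares the target mass at large weights with the chance of drawing a moderately large weight. It makes sense on any measurable space, and depends only on the law of $r$ under $\pi$.

\begin{definition}
Let $a\in\{\frac12,1\}$ and $K\ge1$. The pair $(\pi,g)$ is \emph{$(a,K)$-regular} if, for every $t>0$, the numbers $h=\mu(r>t)$ and $p=\pi(r>t/e)$ satisfy
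\begin{equation}\label{eq:reg}
\min(h,1-h)\Bigl(\log\frac eh\Bigr)^{a}\le K\,t\,p\Bigl(\log\frac ep\Bigr)^{a}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:tail}
Under Assumption \ref{ass}, for all $t>0$ and $L\ge1$, the number $h=\mu(r>t)$ satisfies
\begin{equation}\label{eq:layer}
h\log\frac1h\le4(1+16\kappa)L\;\mu(t/e<r\le t)+18\,te^{-L}.
\end{equation}
In particular $(\pi,g)$ is $(1,28+160\kappa)$-regular. If $\pi$ is Gaussian and $g$ is log-concave, then $(\pi,g)$ is $(\frac12,3)$-regular.
\end{theorem}

To read \eqref{eq:reg}, choose $t$ so that $p$ is about $1/N$. Then $tp$ is about the contribution to $Z^N/Z$ of one of the heaviest particles, and $h$ is the mass that the sample is likely to miss. The inequality bounds the missing mass by the observed contribution times $(\log N)^a$, unless $h\ge\frac12$. In that case it says that the heaviest particles are a visible fraction of the whole sample.

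\subsection{A Non-asymptotic Certificate}

Fix $\delta\in(0,1)$ and put $k=\lceil\log(10/\delta)\rceil$. Let $W$ be the sum of the $k$ largest normalized weights, and define
\[
\sigma=\sqrt{\frac{k}{\ess}},\qquad
s(\phi)^2=\sum_n(w^n)^2\bigl(\phi(u^n)-\mu^N(\phi)\bigr)^2,\qquad
R(\eta)=\frac{\eta}{(\log(1/\eta))^{a}}.
\]
Thus $s(\phi)$ is the usual estimated standard error. The function $R$ is increasing on $(0,1)$.

\begin{theorem}\label{thm:cert}
Let $(\pi,g)$ be $(a,K)$-regular, let $N\ge3$, and let $\phi$ take values in $[0,1]$. Put $\eta=100K\,W(\log N)^a$. With probability at least $1-\delta$ the following implication holds: if $\sigma\le\frac14$ and $\eta\le\frac12$, then
\begin{align}
|\mu^N(\phi)-\mu(\phi)|&\le(1+3\sigma)\sqrt{2k}\;s(\phi)+R(\eta),\label{eq:c1}\\
|Z/Z^N-1|&\le2\sigma+R(\eta).\label{eq:c2}
\end{align}
\end{theorem}

Every quantity in the hypothesis and on the right-hand sides is observed. The theorem bounds the probability that the test is passed and the conclusion is false; it is not a statement conditional on passing. Since $W\le k\max_nw^n$ and $\sigma^2\le k\max_nw^n$, it also validates the largest weight as a diagnostic.

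\begin{corollary}\label{cor:ess}
In the same setting put $\bar\eta=100K(\log N)^a\sqrt{k/\ess}$. With probability at least $1-\delta$, if $\bar\eta\le\frac12$ then
\begin{equation}\label{eq:ess}
\max\bigl\{|\mu^N(\phi)-\mu(\phi)|,\ |Z/Z^N-1|\bigr\}
\le200K\Bigl(\frac{\log N}{\log(1/\bar\eta)}\Bigr)^{a}\sqrt{\frac{k}{\ess}}.
\end{equation}
\end{corollary}

Suppose that $\ess\ge N^b$ for some $b>0$, and that $N$ is large in terms of $b,\delta,K$ only. Then $\bar\eta\le N^{-b/4}$, and the ratio of logarithms is at most $4/b$. So the rule of thumb that the error is of order $\ess^{-1/2}$ holds uniformly over the class, even when the weights have infinite variance.

\subsection{Optimality}

\begin{theorem}\label{thm:opt}
There are absolute constants $c,N_0>0$ with the following property. Let $a\in\{\frac12,1\}$, $N\ge N_0$ and $N^{-1/32}\le\theta\le\frac12$. There are a Gaussian proposal $\pi$ in dimension at most two, a weight $g$ and an open convex set $G$ such that:
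\begin{enumerate}
\item[(i)] $g$ and $g'=g\one_G$ both have log-concave targets, and are themselves log-concave if $a=\frac12$;
\item[(ii)] the target of $g$ gives mass $\theta$ to $G^c$;
\item[(iii)] with probability at least $0.7$, all $N$ draws lie in $G$ and
\[
\ess\ge\frac{c}{\theta^2}\Bigl(\frac{\log N}{\log(1/\theta)}\Bigr)^{2a}.
\]
\end{enumerate}
Consequently, consider any confidence interval for the target mass of $G^c$ that is computed from the draws and from the weight in arbitrarily small neighbourhoods of them. If it has coverage $0.9$ under both weights, then with probability at least $\frac12$ it has length at least $\theta$ while $\ess$ is as large as in (iii).
\end{theorem}

Taking $\theta=\frac12$ shows that an effective sample size of order $(\log N)^{2a}$ is compatible with missing half of the target. For small $\theta$ and fixed $\delta$, the value of $\ess$ in (iii) makes the right side of \eqref{eq:ess} of order $\theta$. Thus \eqref{eq:ess} has the right order in this range, including its logarithmic denominator.

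\begin{example}[The assumption cannot simply be dropped]
Take $\pi=\Gau(0,1)$ and $\mu=\frac12\Gau(0,1)+\frac12\Gau(m,1)$. As $m\to\infty$ with $N$ fixed, $\ess\to N$ while half of the target is missed.

Nor is it enough that both measures are log-concave. Take $\mu=\Gau(0,1)$ and $\pi(du)\propto\exp(-u^2/2-\Lambda\max(u,0))\,du$. With probability at least $1-N/\Lambda$ all draws are negative. Then $\ess=N$, and again half of the target is missed.
\end{example}

\subsection{Connections, Interpretations and Extensions}

\subsubsection{Accuracy Forces a Large Effective Sample Size}

A certificate is useful only if accurate runs eventually pass it. This direction needs no convexity. It is close to the necessity statement in \cite{CD}, and we record it in the form that we use.

\begin{prop}\label{prop:conv}
For every pair $(\pi,g)$ and all $N,N_1\ge1$,
\[
\E\frac1{\ess}\le33\,\mu\Bigl(\min\Bigl(1,\frac rN\Bigr)\Bigr)
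\le33\min\Bigl\{\frac\rho N,\ \sqrt2\,d_{N_1}+\frac{2N_1}{N}\Bigr\}.
\]
\end{prop}

\subsubsection{The Kullback--Leibler Divergence}

The sample size $\exp(\dkl(\mu\|\pi))$ is shown in \cite{CD} to be necessary when $\log r$ concentrates under $\mu$. Without concentration the divergence may come from a negligible part of the target. Inequality \eqref{eq:layer} rules this out.

\begin{corollary}\label{cor:kl}
Under Assumption \ref{ass}, suppose that $\mu(\log r>s_0)\le\frac12$ for some $s_0\ge1$. Put $c=1/(64(1+16\kappa))$. Then
\[
\mu(\log r>s)\le2^{-(s/(1+s_0))^{c}}\qquad(s\ge s_0).
\]
Moreover, $d_N\le\frac13$ implies $\dkl(\mu\|\pi)\le C_\kappa(1+\log N)$, where $C_\kappa$ depends only on $\kappa$.
\end{corollary}

\subsubsection{A Stopping Rule}

\begin{corollary}\label{cor:stop}
Let Assumption \ref{ass} hold, with regularity constants $(a,K)$ from Theorem \ref{thm:tail}. Let $\varepsilon,\delta\in(0,1)$ and let $\phi$ take values in $[0,1]$. Inspect the sample at the sizes $N=2^j$, $j\ge2$, and stop the first time that
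\[
\ess\ge e_j:=\Bigl(\frac{300K}{\varepsilon}\Bigr)^2\Bigl\lceil\log\frac{10j(j-1)}{\delta}\Bigr\rceil(\log 2^j)^{2a}.
\]
The rule stops almost surely. With probability at least $1-\delta$, both $|\mu^N(\phi)-\mu(\phi)|$ and $|Z/Z^N-1|$ are then at most $\varepsilon$. The probability that it has not stopped by size $2^j$ is at most $33\rho\,e_j2^{-j}$.
\end{corollary}

When $\rho$ is finite, the rule therefore attains the sample size $\rho/\varepsilon^2$ of \cite{APSS} up to logarithmic factors, without knowing $\rho$.

\subsection{Discussion and Connection to Literature}

We prove \eqref{eq:layer} by the localization method of Lov\'asz and Simonovits \cite{LS}, in the form given by Klartag \cite{Kl}. It resembles the isoperimetric inequality with a logarithmic gain for bodies of bounded diameter \cite{KLM}. Here there is no diameter, and the weight has no Lipschitz bound. The new step shows that, along each line, the width of a layer of the weight is at least a fraction of order $1/L$ of its distance from the bulk of the smaller weights, unless the mass involved is negligible.

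When $g$ and $\pi$ are both log-concave, the tail function of $\log g$ is log-concave by Pr\'ekopa's theorem \cite{Pr}, so that case is essentially one-dimensional. Its Gaussian refinement follows from Ehrhard's inequality \cite{Eh}. Localization is needed for a general log-concave target, whose weight is not log-concave.

In the statistical step, truncation of the weights follows \cite{CD,Io}, and the comparison of sample and population quantiles is familiar from the analysis of trimmed means \cite{LM}. The concentration inequality is that of Maurer and Pontil \cite{MP}. Truncation is used only in the proof; the estimator is the standard one.

\section{Importance Sampling and Inverse Problems}\label{sec:IP}

\subsection{General Setting}

Regularity involves no dimension, so it passes to function space. In the next statement $\mathcal H$ is a separable Hilbert space. The data are fixed, and in parts (i) and (ii) they need not come from the model.

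\begin{theorem}\label{thm:ip}
Theorem \ref{thm:cert} and Corollary \ref{cor:ess} apply in each of the following situations.
\begin{enumerate}
\item[(i)] The proposal is the prior, the law of an almost surely convergent series $\sum_j\zeta_je_j$ in $\mathcal H$ whose coefficients are independent and have log-concave densities. The negative log-likelihood is continuous, convex and bounded below. Then $(a,K)=(1,28)$. If the coefficients are Gaussian, then $(a,K)=(\frac12,3)$.
\item[(ii)] The proposal is any nondegenerate Gaussian measure on $\mathcal H$. The posterior is absolutely continuous with respect to it and has log-concave finite dimensional marginals. Then $(a,K)=(1,188)$.
\item[(iii)] The problem is the linear Gaussian inverse problem of \cite[Section 3]{APSS} with finite intrinsic dimension, and the proposal is the prior. Then $(a,K)=(\frac12,3)$ for almost all data.
\end{enumerate}
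\end{theorem}

Part (i) includes Gaussian, uniform and Besov series priors, combined with a bounded linear forward map and Gaussian, Laplace or logistic observations in finite number. Part (ii) includes Laplace, variational and ensemble Kalman approximations used as proposals, provided they are constructed independently of the importance sample.

The cost of importance sampling may still grow exponentially with the intrinsic dimension, as \cite{APSS} shows. What the theorem adds is that an insufficient sample reveals itself.

\subsection{Tempering}

Let $\Gau(m,\Sigma)$ have potential $U_0$, and let $\mu\propto e^{-V}$ be log-concave on $\R^d$. Consider the path $\pi_\beta\propto\exp(-(1-\beta)U_0-\beta V)$. For $0\le\beta<\beta'\le1$, the proposal $\pi_\beta$ and the target $\pi_{\beta'}$ satisfy Assumption \ref{ass} with $\kappa=1$: take for $q$ the quadratic part of $(1-\beta)U_0$.

Hence each step of a tempering scheme can be certified by its own effective sample size. This requires that the step uses independent draws from $\pi_\beta$, and that $\beta'$ is chosen before they are seen.

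\section{Importance Sampling and Filtering}\label{sec:F}

Consider one step of filtering in $\R^d$, as in \cite[Section 4]{APSS}. The state evolves by $v_1=Mv_0+\xi$, with $v_0$ and $\xi$ independent, and the observation has a bounded log-concave likelihood $\ell(v_1)$. The target is the posterior law of $(v_0,v_1)$.

The standard proposal draws $(v_0,v_1)$ from the model and has weight $\ell(Mv_0+\xi)$. The optimal proposal draws $v_0$ from its prior and then $v_1$ given $v_0$ and the observation. Its weight is
\[
g_{\rm op}(v_0)=\E\bigl[\ell(Mv_0+\xi)\mid v_0\bigr].
\]

\begin{corollary}\label{cor:filt}
If $v_0$ and $\xi$ have log-concave densities, both proposals are $(1,28)$-regular. If $v_0$ and $\xi$ are Gaussian, both are $(\frac12,3)$-regular. In either case Theorem \ref{thm:cert} applies to every test function of $(v_0,v_1)$ with values in $[0,1]$.
\end{corollary}

The result does not extend to later steps of a filter with resampling. There the proposal is a mixture centred at the previous particles, and it need not be log-concave.

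\section{Conclusions}

For a log-concave target and a Gaussian proposal, and for a log-concave weight and a log-concave proposal, the observed weights bound the error of importance sampling in every dimension. The part of the target that a sample misses is controlled by the heaviest particles in the sample, at a logarithmic price that cannot be avoided.

Our constants are explicit, but they are not optimized and are too large for routine use. We have not treated heavy-tailed proposals such as Student distributions, dependent draws from Markov chains, or unbounded test functions. Extending \eqref{eq:layer} to the first of these, and Theorem \ref{thm:cert} to the other two, would cover much of current practice.

\section{Supplementary Material}\label{sec:proofs}

\subsection{Background}

We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pr}, and the following published results.

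\medskip\noindent\textbf{Localization} \cite[Theorem 1.2]{Kl}, specialized to Lebesgue measure. Let $\Omega\subset\R^d$ be open and convex. Let $F:\Omega\to\R$ satisfy $\int F=0$ and $\int(1+|u|)|F(u)|\,du<\infty$. Then Lebesgue measure on $\Omega$ can be written as $\int\lambda_J\,\nu(dJ)$, where for $\nu$-almost every $J$ we have $\lambda_J(F)=0$, and $\lambda_J$ is either a point mass or has a positive log-concave density on an open interval $J$ of a line. For $d=1$ this is trivial.

\medskip\noindent\textbf{Ehrhard's inequality} \cite{Eh}. If $\pi$ is Gaussian, $A_0,A_1$ are convex sets of positive measure and $0<\lambda<1$, then
\[
\Phi^{-1}\bigl(\pi((1-\lambda)A_0+\lambda A_1)\bigr)\ge(1-\lambda)\Phi^{-1}(\pi(A_0))+\lambda\Phi^{-1}(\pi(A_1)).
\]

\noindent\textbf{Strongly log-concave densities on a line} \cite{BL}. Let $m$ be a probability density on an interval with $-\log m(x)-bx^2/2$ convex, $b>0$. At every interior point $x$,
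\[
m(x)\ge\sqrt b\;\mathcal I\Bigl(\int_{-\infty}^xm\Bigr).
\]
Also, the mass at distance more than $z$ from the mean is at most $2e^{-bz^2/2}$.

\medskip\noindent\textbf{Empirical Bernstein inequality} \cite[Theorem 4]{MP}. Let $X_1,\dots,X_N$, $N\ge2$, be independent and identically distributed in an interval of length $t$. With probability at least $1-4e^{-k}$,
\begin{equation}\label{eq:mp}
\Bigl|\sum_nX_n-N\E X_1\Bigr|\le\Bigl(\frac{2kN}{N-1}\sum_nX_n^2\Bigr)^{1/2}+\frac{7ktN}{3(N-1)}.
\end{equation}
This is the two-sided form, with the sample variance bounded by $\sum_nX_n^2/(N-1)$.

\medskip
We also need the elementary bounds
\begin{equation}\label{eq:iso}
\mathcal I(p)\le p\sqrt{2\log(1/p)}\quad(0<p\le1),\qquad
\mathcal I(p)\ge\tfrac12p\sqrt{\log(e/p)}\quad(0<p\le\tfrac12).
\end{equation}
To check them, let $p=\bar\Phi(y)$ and let $H=\mathcal I(p)/p=\E[\xi\mid\xi>y]$ for a standard normal $\xi$. Jensen's inequality gives $pe^{H^2}\le\E e^{H\xi}=e^{H^2/2}$, which is the first bound. For $y\ge0$ the hazard rate $H$ is increasing in $y$, and $H\ge\max(y,0.79)$. Hence $\log(e/p)\le1+\log2+yH\le4H^2$, which is the second.

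\subsection{Proof of Theorem \ref{thm:tail}}

\subsubsection{One Dimension}

\begin{lemma}\label{lem:1d}
Let $\pi$ and $\mu$ be finite measures on an open interval $J$, with positive densities $e^{-U}$ and $m=e^{-V}$. Put $f=U-V$. Suppose that, for some $b,\kappa\ge0$, the functions $V$, $U-bx^2/2$ and $\kappa bx^2/2-f$ are convex. Let $L\ge1$ and define
\[
T=\mu(f>0),\qquad v=\mu(f\le0),\qquad S=\mu(-1<f\le0),\qquad\epsilon=e^{-L}\pi(J).
\]
If $T,v>0$, then
\[
\Psi:=T\log(1+v/T)\le4(1+16\kappa)LS+18\epsilon.
\]
\end{lemma}

\begin{proof}
The function $f$ is continuous, and $d\mu=e^fd\pi$.

\emph{Step 1: a negligible set.} If $b>0$, let $I$ be the closed interval of length $\lambda=2\sqrt{2L/b}$ centred at the mean of $\pi/\pi(J)$. If $b=0$, let $I=J$. In both cases $\pi(J\setminus I)\le2\epsilon$. Put
\[
D=\{f\le-L\}\cup(\{f\le0\}\setminus I),\qquad E=\{-L<f\le-1\}\cap I.
\]
Then $\mu(D)\le3\epsilon$ and $\mu(E)\ge v-S-3\epsilon$. If $S+3\epsilon\ge v/2$, the claim follows from $\Psi\le v$. So we assume that $\mu(E)>v/2$.

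\emph{Step 2: a crossing of the layer.} Let $x_*\in J$ be a median of the restriction of $\mu$ to $E$, chosen in the closure of $E$. Then $x_*\in I$ and $f(x_*)\le-1$. After a reflection we may assume that at least half of the $\mu$-mass of $\{f>0\}$ lies to the right of $x_*$. Define
\[
x_1=\inf\{x>x_*:f(x)>0\},\qquad x_0=\max\{x\in[x_*,x_1]:f(x)\le-1\}.
\]
Then $f(x_0)=-1$ and $f(x_1)=0$. Moreover $f\le0$ on $[x_*,x_1]$, and $-1<f\le0$ on $(x_0,x_1]$.

The part of $E$ to the left of $x_*$ has mass greater than $v/4$. So we can choose $x_-\in E$ with $x_-<x_*$ and $\mu([x_-,x_*])\ge v/4$.

\emph{Step 3: a lower bound on the density.} The function $Q(x)=\mu(J\cap(x,\infty))$ is log-concave, so $m/Q$ is nondecreasing. For $x\in[x_*,x_1]$ it follows that
\[
(x-x_-)\frac{m(x)}{Q(x)}\ge\log\frac{Q(x_-)}{Q(x)}\ge\log\Bigl(1+\frac{v}{4Q(x)}\Bigr).
\]
Here $Q(x)\ge T/2$, and $z\mapsto z\log(1+v/(4z))$ is increasing. Using also $\log(1+z/2)\ge\frac12\log(1+z)$, we obtain
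\begin{equation}\label{eq:dens}
m(x)\ge\frac{T\log(1+v/(2T))}{2(x-x_-)}\ge\frac{\Psi}{4(x-x_-)}\qquad(x_*\le x\le x_1).
\end{equation}

\emph{Step 4: a distant crossing.} Suppose that $b>0$ and $x_1-x_->2\lambda$. Since $x_-,x_*\in I$, the interval $(x_-+\lambda,x_-+2\lambda)$ lies in $[x_*,x_1]\setminus I$, and hence in $D$. Integrating \eqref{eq:dens} over it gives $3\epsilon\ge\frac14\Psi\log2$. Thus $\Psi\le18\epsilon$.

\emph{Step 5: a nearby crossing.} In the remaining case $b(x_1-x_-)^2\le32L$. Compare the slopes of the concave function $f-\kappa bx^2/2$ over $[x_-,x_0]$ and $[x_0,x_1]$:
\[
\frac1{x_1-x_0}\le\frac{f(x_0)-f(x_-)}{x_0-x_-}+\frac{\kappa b}{2}(x_1-x_-).
\]
Multiply by $x_0-x_-$, and use $f(x_0)-f(x_-)\le L-1$. This gives
\[
\frac{x_1-x_-}{x_1-x_0}\le L+\frac{\kappa b}2(x_1-x_-)^2\le(1+16\kappa)L.
\]
Finally, integrating \eqref{eq:dens} over $(x_0,x_1]$ yields
\[
S\ge\frac{\Psi\,(x_1-x_0)}{4(x_1-x_-)}\ge\frac{\Psi}{4(1+16\kappa)L}.\qedhere
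\]
\end{proof}

\subsubsection{Arbitrary Dimension}

We may assume that $0<h<1$. Apply localization to
\[
F=(\one_{\{r>t\}}-h)e^{-V}.
\]
This function has integral zero, and it has a finite first moment because $\mu$ is log-concave. It vanishes nowhere on $\Omega$, so point masses do not contribute to the decomposition.

Put $\pi_J=te^{-U}\lambda_J$ and $\mu_J=e^{-V}\lambda_J$. These measures are finite for almost every $J$. Parametrize $J$ by arc length, with unit direction $\omega$. Since $\lambda_J$ is log-concave, the hypotheses of Lemma \ref{lem:1d} hold with $b=2q(\omega)$ and $f=\log(r/t)$. The identity $\lambda_J(F)=0$ says that $T=h\,\mu_J(J)$ and $v=(1-h)\mu_J(J)$. Therefore
\[
\mu_J(J)\,h\log\frac1h\le4(1+16\kappa)L\,\mu_J(t/e<r\le t)+18e^{-L}\pi_J(J).
\]
Integrate over $J$ and use $\int\pi_J(J)\,\nu(dJ)=t\pi(\Omega)\le t$. This proves \eqref{eq:layer}.

Now let $p=\pi(r>t/e)$, which is positive because $h>0$. Take $L=\log(e/p)$. Since $\mu(t/e<r\le t)\le tp$ and $18/e<7$, the right side of \eqref{eq:layer} is at most $(11+64\kappa)\,tp\log(e/p)$. On the other side,
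\[
h\log\frac1h\ge\frac{\log2}{1+\log2}\min(h,1-h)\log\frac eh\ge0.4\min(h,1-h)\log\frac eh.
\]
For $h\le\frac12$ this is immediate. For $h\ge\frac12$ it follows from $h\log(1/h)\ge(1-h)\log2$, which holds by concavity. So \eqref{eq:reg} holds with $a=1$ and $K=28+160\kappa$.

\subsubsection{Gaussian Proposal and Log-Concave Weight}

Put $A(s)=\Phi^{-1}(\pi(\log r>s))\in[-\infty,\infty]$. This function is nonincreasing and right-continuous. By concavity of $\log r$ and Ehrhard's inequality, the set $\{(x,s):x<A(s)\}$ is convex. Hence
\[
\psi(x)=\sup\{s:x<A(s)\}\in[-\infty,\infty)
\]
is concave, and $\psi(x)>s$ exactly when $x<A(s)$. It follows that $e^{\psi(\xi)}$, for a standard normal $\xi$, has the law of $r$ under $\pi$.

Thus $m=e^\psi\Phi'$ is a probability density with $-\log m-x^2/2$ convex. With $x_t=A(\log t)$ we have $h=\int_{-\infty}^{x_t}m$. If $0<h<1$, then $x_t$ is interior to the support of $m$, and $\psi(x_t)\le\log t$. Therefore
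\[
\mathcal I(h)\le m(x_t)\le t\,\Phi'(x_t)=t\,\mathcal I\bigl(\pi(r>t)\bigr).
\]
Apply \eqref{eq:iso}, the symmetry $\mathcal I(h)=\mathcal I(1-h)$, and the monotonicity of $p\sqrt{\log(e/p)}$ on $(0,1]$. This gives \eqref{eq:reg} with $a=\frac12$ and $K=2\sqrt2<3$. \qed

\subsection{Proofs of Theorem \ref{thm:cert} and Corollary \ref{cor:ess}}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
All statements are invariant under scaling of $g$, so we take $g=r$ and $Z=1$. Note that $k\ge3$. Since $\ess\le N$, the condition $\sigma\le\frac14$ requires $N\ge16k\ge48$, which we assume.

\emph{Step 1: the truncation level.} Put
\[
p=\frac{4k}N,\qquad t_0=\inf\{z\ge0:\pi(r>z)\le p\},\qquad t=e\,t_0.
\]
Then $\pi(r>t_0)\le p\le\pi(r\ge t_0)$. By Chernoff's bounds, each of the following events fails with probability at most $e^{-k}$:
\begin{itemize}
\item at least $k$ draws have $r\ge t_0$ (failure probability at most $e^{-4k}(4e)^k$);
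\item at most $8k$ draws have $r>t_0$ (failure probability at most $(e/4)^{4k}$).
\end{itemize}
If $t_0=0$, the second event forces $W\ge\frac18$. Then $\eta>\frac12$, and there is nothing to prove. So let $t_0>0$. In that case $\pi(0<r\le t_0)>0$, and $h=\mu(r>t)<1$. On the two events,
\begin{equation}\label{eq:top}
kt_0\le WNZ^N,\qquad\sum_{n:\,r(u^n)>t}w^n\le8W.
\end{equation}

\emph{Step 2: the truncated sums.} Let $\alpha=\mu(\phi\mid r\le t)$. Apply \eqref{eq:mp} to the two variables
\[
r\one_{\{r\le t\}},\qquad(\phi-\alpha)\,r\one_{\{r\le t\}}.
\]
Each lies in an interval of length $t$. Their means are $1-h$ and $0$. The total failure probability so far is at most $10e^{-k}\le\delta$. From now on we work on the intersection of all these events, and assume that $\sigma\le\frac14$ and $\eta\le\frac12$. In particular $W\le1/200$.

By \eqref{eq:top}, the last term in \eqref{eq:mp} is at most $7WNZ^N$. Since $\sigma^2\ge3/N$, we also have
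\[
\sqrt{N/(N-1)}\le1+1/N\le1+\sigma/12.
\]
Divide \eqref{eq:mp} by $NZ^N$, and restore the draws above $t$ using \eqref{eq:top}. The first variable gives
\begin{equation}\label{eq:v}
\Bigl|\frac{1-h}{Z^N}-1\Bigr|\le\tfrac32\sigma+15W\le\tfrac12.
\end{equation}
For the second variable put $\Delta=|\mu^N(\phi)-\alpha|$. The triangle inequality gives
\[
\Bigl(\sum_n(w^n)^2(\phi(u^n)-\alpha)^2\Bigr)^{1/2}\le s(\phi)+\frac{\Delta}{\sqrt{\ess}}.
\]
Hence $\Delta\le(1+\sigma/12)\sqrt{2k}\,s(\phi)+\frac32\sigma\Delta+15W$. Solving for $\Delta$ yields
\begin{equation}\label{eq:delta}
\Delta\le(1+3\sigma)\sqrt{2k}\,s(\phi)+24W.
\end{equation}

\emph{Step 3: the missing mass.} By \eqref{eq:top} and \eqref{eq:v},
\[
tp=\frac{4ekt_0}{N}\le4eWZ^N\le8eW(1-h).
\]
We have $\pi(r>t/e)\le p$ and $e/p\le N$, and $z(\log(e/z))^a$ is increasing on $(0,1]$. So regularity gives
\[
\min(h,1-h)\Bigl(\log\frac eh\Bigr)^a\le8eKW(\log N)^a(1-h)\le\frac\eta4(1-h).
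\]
Since $1-h>0$ and $\eta/4<1$, this excludes $h\ge\frac12$. Thus $h\le\eta/4\le\frac18$. Substituting this bound into the logarithm gives $h\le R(\eta)/4$.

\emph{Step 4: conclusion.} Since $W\ge k/N$, we have $1/\eta\le N$, and so $R(\eta)\ge100W$. Also $|\mu(\phi)-\alpha|\le h$. Together with \eqref{eq:delta}, these facts prove \eqref{eq:c1}. Finally, \eqref{eq:v} gives
\[
\Bigl|\frac1{Z^N}-1\Bigr|\le\tfrac32\sigma+15W+\frac32\cdot\frac{h}{1-h}\le2\sigma+R(\eta),
\]
which is \eqref{eq:c2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ess}]
By the Cauchy--Schwarz inequality $W\le\sigma$, so $\eta\le\bar\eta$. Also $s(\phi)\le\ess^{-1/2}$. If $\bar\eta\le\frac12$ then $\sigma\le1/200$, and Theorem \ref{thm:cert} bounds both errors by $2\sigma+R(\bar\eta)$. Since $\bar\eta\ge\sigma\ge1/N$, we have $R(\bar\eta)\ge100\sigma$. Both errors are therefore at most $2R(\bar\eta)$, which is the right side of \eqref{eq:ess}.
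\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

Put $n=10N$. In both constructions $\pi(G^c)=1/n$, so all draws lie in $G$ with probability at least $0.9$. Define
\[
v=\pi(g'),\qquad\tau^2=\pi(g'^2),\qquad e_N=Nv^2/\tau^2.
\]
By Markov's inequality, $\sum_jg'(u^j)^2\le10N\tau^2$ with probability at least $0.9$. If $e_N\ge40$, Chebyshev's inequality gives $\sum_jg'(u^j)\ge Nv/2$ with probability at least $0.9$. On the three events $\ess\ge e_N/40$. It therefore suffices to prove
\begin{equation}\label{eq:eN}
e_N\ge\frac1{160\,\theta^2}\Bigl(\frac{\log N}{\log(1/\theta)}\Bigr)^{2a}.
\end{equation}
The right side exceeds $40$ for large $N$, uniformly in $\theta$.

\emph{Case $a=1$.} Take $\pi=\Gau(0,I_2)$, under which $|u|^2/2$ is a standard exponential variable. Let
\[
\beta=\frac{\log(1/\theta)}{\log n}\le\frac14,\qquad g(u)=e^{(1-\beta)|u|^2/2},\qquad G=\{|u|^2/2<\log n\}.
\]
The target of $g$ is $\Gau(0,\beta^{-1}I_2)$, and it gives $G^c$ mass $n^{-\beta}=\theta$. Moreover
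\[
v=\frac{1-\theta}{\beta}\ge\frac1{2\beta},\qquad\tau^2\le\frac{n^{1-2\beta}}{1-2\beta}\le2n\theta^2.
\]
Thus $e_N\ge1/(80\beta^2\theta^2)$, which implies \eqref{eq:eN}.

\emph{Case $a=\frac12$.} Take $\pi=\Gau(0,1)$, and define $x,y$ by $\bar\Phi(x)=1/n$ and $\bar\Phi(y)=\theta$. We have $0\le y^2\le2\log(1/\theta)\le\frac1{16}\log N$, and $x^2\ge\log N$ for large $N$. So $0\le y\le x/4$. Let
\[
b=x-y,\qquad g(u)=e^{bu-b^2/2},\qquad G=(-\infty,x).
\]
The target of $g$ is $\Gau(b,1)$, which gives $G^c$ mass $\theta$, and $v=1-\theta\ge\frac12$. Using $\bar\Phi(z)\le\Phi'(z)/z$ twice, and then \eqref{eq:iso},
\[
\tau^2=e^{b^2}\bar\Phi(x-2y)\le\frac2x\,\frac{\Phi'(y)^2}{\Phi'(x)}\le\frac{2n\,\Phi'(y)^2}{x^2}\le\frac{4n\theta^2\log(1/\theta)}{x^2}.
\]
This gives \eqref{eq:eN}.

On the event in (iii) the two weights agree near every draw, so an interval of the stated kind is the same under both. With probability at least $0.7-0.1-0.1$, this event occurs and the interval contains both $0$ and $\theta$. \qed

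\subsection{Proofs of the Remaining Results of Section \ref{sec:IS}}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Put $\epsilon=\mu(\min(1,r/N))$. We may assume that $\epsilon\le\frac12$. Let $r'=r\one_{\{r\le N\}}$. Then $\pi(r')\ge\frac12$ and $\pi(r'^2)\le N\epsilon$.

The probability that some draw has $r>N$ is at most $N\pi(r>N)\le\epsilon$. By Chebyshev's inequality, $\sum_nr'(u^n)<N/4$ with probability at most $16\epsilon$. Outside these events $1/\ess\le16N^{-2}\sum_nr'(u^n)^2$, whose mean is at most $16\epsilon$. Since $1/\ess\le1$ always, the first inequality follows.

Clearly $\epsilon\le\rho/N$ and $\epsilon\le\mu(r>2N_1)+2N_1/N$. With probability at least $\frac12$, none of $N_1$ draws has $r>2N_1$. Testing with the indicator of that set gives
\begin{equation}\label{eq:miss}
\mu(r>2N_1)\le\sqrt2\,d_{N_1}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kl}]
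Write $h(s)=\mu(\log r>s)$ and $y(s)=\log(1/h(s))$, and put $y_*(s)=\min(y(s),s)$. We claim that
\begin{equation}\label{eq:rec}
y_*(s)\ge(1+c/s)\,y_*(s-1)\qquad(s\ge s_0+1).
\end{equation}
This is clear if $y(s)>s$. Otherwise $h(s)\ge e^{-s}$ and $\log2\le y(s)\le s$. Apply \eqref{eq:layer} with $t=e^s$ and $L=2s+4\le4s$. Its last term is $18e^{-s-4}\le\frac12h(s)y(s)$. Hence
\[
\frac{h(s-1)}{h(s)}\ge1+\frac{y(s)}{32(1+16\kappa)s}.
\]
Take logarithms and use $\log(1+z)\ge z/2$ on $[0,1]$. This gives $y(s)-y(s-1)\ge c\,y(s)/s$, and \eqref{eq:rec} follows.

Since $1+c/s\ge(1+1/s)^c$ and $y_*(s_0)\ge\log2$, iteration yields
\[
y_*(s_0+j)\ge\Bigl(\frac{s_0+j+1}{s_0+1}\Bigr)^{c}\log2\qquad(j=0,1,\dots).
\]
The tail bound follows by monotonicity of $h$. If $d_N\le\frac13$, then \eqref{eq:miss} allows $s_0=1+\log N$. Thus $\dkl(\mu\|\pi)\le\int_0^\infty h(s)\,ds\le C_\kappa(1+\log N)$.
\end{proof}

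\begin{proof}[Proof of Corollary \ref{cor:stop}]
Apply Corollary \ref{cor:ess} at size $2^j$ with failure probability $\delta/(j(j-1))$. These probabilities sum to $\delta$. When $\ess\ge e_j$ we have $\bar\eta\le\varepsilon/3$, and so both errors are at most $2R(\bar\eta)\le\varepsilon$.

By Proposition \ref{prop:conv} and Markov's inequality, the probability that $\ess<e_j$ at size $N=2^j$ is at most
\[
33e_j\,\mu(\min(1,r/N))\le33e_j\min\bigl\{\rho/N,\ \mu(r>\sqrt N)+N^{-1/2}\bigr\}.
\]
The threshold $e_j$ grows polynomially in $j$. By Corollary \ref{cor:kl}, $\mu(r>2^{j/2})$ decays faster than any power of $j$. So the probability tends to zero, and the rule stops almost surely.
\end{proof}

\subsection{Proofs of Sections \ref{sec:IP} and \ref{sec:F}}

\begin{proof}[Proof of Theorem \ref{thm:ip}]
We first show that regularity is preserved under limits. Suppose that $(\pi,g_j)$ is $(a,K)$-regular for every $j$, and that $g_j\to g$ in $L^1(\pi)$. If neither $t$ nor $t/e$ is an atom of the law of $r$, the quantities $h$ and $p$ for $g_j$ converge to those for $g$. So \eqref{eq:reg} holds for $g$ at such $t$. It holds at the remaining $t$ by right-continuity.

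For (i), let $g_j$ be the likelihood evaluated at $\sum_{i\le j}\zeta_ie_i$. This is a log-concave function of $(\zeta_1,\dots,\zeta_j)$, so Theorem \ref{thm:tail} applies to it. Bounded convergence gives $g_j\to g$ in $L^1(\pi)$.

For (ii), let $g_j$ be the conditional expectation of $g$ under $\pi$, given the first $j$ coordinates in an orthonormal basis. It is proportional to the density of a log-concave marginal of $\mu$ with respect to a Gaussian marginal of $\pi$. So Theorem \ref{thm:tail} applies with $\kappa=1$. Martingale convergence gives $g_j\to g$ in $L^1(\pi)$.

For (iii), the posterior is absolutely continuous with respect to the prior for almost all data, by \cite[Section 3.3]{APSS}. Use the whitened coordinates that diagonalize the operator $A$ of that paper. In these coordinates the prior is a product of standard Gaussians, and the posterior is a product of Gaussians with variances at most one. The conditional expectations $g_j$ are therefore log-concave, and martingale convergence applies again.
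\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:filt}]
The standard weight is a log-concave function of $(v_0,\xi)$. The optimal weight is a log-concave function of $v_0$, by Pr\'ekopa's theorem. Under the respective proposals these variables have their prior laws, which are log-concave, or Gaussian in the second case. Regularity depends only on the law of the weight, so Theorem \ref{thm:tail} gives the stated constants. Theorem \ref{thm:cert} holds on an arbitrary measurable space, and hence applies to functions of $(v_0,v_1)$.
\end{proof}

\end{document}
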